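# On the Power of Blind Centralization in Distributed Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial centralization model of Tsitsiklis and Xu, $N$ stations with Poisson arrivals of rate $\lambda$ share a central server that holds a fraction $p$ of the capacity. If this server always works on a longest queue, the mean queue length in a large system grows like $\log_{1/(1-p)}\frac1{1-\lambda}$ rather than $\frac1{1-\lambda}$. We ask how much of this gain remains when the central server cannot see the queues.

Our server knows $\lambda$, has unlimited memory, and learns whether each of its service attempts found a task. It may also read a queue length $q$ times per station per unit time. We study the optimal mean queue length for fixed $p$, as $N\to\infty$ and then $\lambda\to1$. For $q=0$ and every $p\in(0,1]$, it is asymptotic to
$$\kappa\sqrt{\frac{2-p}{p(1-\lambda)}},$$
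where $\kappa\in[\sqrt\pi/4,1]$ is the value of a Brownian barrier problem. For $0<p<1$ and $1-\lambda\ll q\le1$, we give an explicit first-order formula. It follows that longest-queue-first can be matched to first order if and only if $q\log\frac1{1-\lambda}\to\infty$. When $q$ is of order $1-\lambda$, we determine the order of the optimum but not its constant. The lower bounds hold for every policy and every $N$.

## 1 Introduction

### 1.1 Centralized Capacity versus Centralized Information

A central server usually has two advantages over a local one: it can work anywhere, and it knows where work is waiting. Xu's thesis [1] and the paper of Tsitsiklis and Xu [2] show that the two together reduce heavy-traffic delay exponentially, however small the centralized share of capacity. This paper separates the two advantages. Both applications considered in [1] lead to the question.

**Server farm.** Each of $N$ stations has a local server of rate $1-p$, and all share a central server of rate $Np$. Suppose that the stations never report their backlogs. When the central server is free, it asks some station for a task, and either receives one or loses its turn. If it picks stations uniformly at random, every station is an $M/M/1$ queue and nothing is gained. Is such a server of any use?

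**Scheduling with costly observations.** A single server of rate $N$ attends to all the stations. In [1], a round without state information is spent on a uniformly random station. But a scheduler can remember what it has done, and a wasted round tells it that a queue was empty. What is the best use of this knowledge, and how much does an occasional look at a queue add?

### 1.2 Overview of Main Contributions

Let $\epsilon=1-\lambda$, and let $q\le1$ be the permitted rate of queue length readings per station. Precise statements are in Section 3.

1. **Delay scaling.** For fixed $p\in(0,1)$, the optimal mean queue length behaves as follows when $N\to\infty$ and then $\epsilon\to0$.

   | Reading rate | Optimal mean queue length |
   |---|---|
   | $q\ll\epsilon$, including $q=0$ | $\sim\kappa\sqrt{(2-p)/(p\epsilon)}$ |
   | $q=\Theta(\epsilon)$ | $\Theta(\epsilon^{-1/2})$ |
   | $\epsilon\ll q\ll1/\log(1/\epsilon)$ | $\sim\frac23\sqrt{2(2-p)\log(q/\epsilon)/q}$ |
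   | $q\gg1/\log(1/\epsilon)$ | $\sim\log_{1/(1-p)}(1/\epsilon)$ |

   One formula covers the last two rows and the transition between them. The first row shows that the phase transition at $p=0$ survives the loss of all queue length reports, with a square root in place of the logarithm.

2. **Method.** Between two moments at which it learns a queue's length, any policy serves that queue on a schedule fixed in advance. This turns a partially observed control problem in $N$ dimensions into a boundary crossing problem in one. Conversely, we show that a single-station rule that wastes capacity at a rate below $\epsilon$ can be run at all stations of a large system over an infinite horizon.

### 1.3 Related Work

The model and its logarithmic scaling come from [1, 2]. Spencer, Sudan and Xu [3] isolate one station, treat central service as a resource with a rate budget, and prove that the logarithmic scaling is optimal among causal policies that see the queue. We borrow this single-station view, which is a relaxation in the sense of Whittle [4]. Their question is the value of knowing more than the current state, while ours is the cost of knowing less. Comparing a large system with independent ideal copies, as we do in Section 6, is a familiar device for restless bandits; see [5].

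For a fixed number of queues, Jagannathan and Modiano [6] show that infrequent updates preserve the overflow exponent of longest-queue-first (LQF). Mohan et al. [7] prove that cyclic exhaustive service is delay-optimal for symmetric queues when the backlog of the queue in service is visible. Our server must waste a turn to find that a queue is empty, and this changes the problem. Inventories observed only when they run out were studied by Bensoussan, Çakanyıldırım and Sethi [8] through dynamic programming.

Limited communication has received more attention in load balancing [9–12]. The closest work is that of Mendelson and Kuang [11]. They emulate each queue between messages and obtain estimation error $y$ with server-initiated messages at rate $O(y^{-2})$. Our policies use an estimate of the same kind. Our stations do not initiate messages, however, and we optimize delay itself over all policies. We know of no earlier result that gives the optimal delay of a blind central server, or the optimal delay as a function of the reading rate.

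### 1.4 Organization of the Paper

Section 2 defines the model and Section 3 states the results. Section 4 describes the structure common to all policies, and Section 5 derives the lower bounds. Sections 6 and 7 construct matching policies. Four self-contained arguments are deferred to the appendix.

## 2 Model and Notation

### 2.1 Model

Fix $p\in(0,1]$ and $\lambda\in(1-p,1)$. The first three items follow the token model of [1]. All the Poisson processes are independent.

1. **Arrivals.** There are $N$ initially empty stations. Each receives tasks as a Poisson process of rate $\lambda$.
2. **Local service.** Each station receives local tokens as a Poisson process of rate $1-p$. A token removes one task if there is one, and is otherwise *wasted*.
3. **Central service.** Central tokens appear as a Poisson process of rate $Np$. The central server immediately discards each token or sends it to a station, where it acts like a local token.
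4. **Information.** After sending a token, the server learns whether it removed a task (a *hit*) or was wasted (a *miss*). At any time, the server may also *query* a station and learn its queue length. It observes nothing else. In particular, tasks carry no time stamps.

A *policy* chooses its actions as a measurable function of time, past central token times, past answers, and an independent random seed. It may depend on $N,p,\lambda$. Whatever it observes, it makes finitely many queries in each bounded interval.

### 2.2 Performance Measure

Let $Q_1,\dots,Q_N$ be the queue lengths. The *cost* and *query rate* of a policy are
$$\limsup_{t\to\infty}\frac1{Nt}\,\mathbb E\int_0^t\sum_{i=1}^NQ_i(s)\,ds,\qquad \limsup_{t\to\infty}\frac{\mathbb E[\text{number of queries in }[0,t]]}{Nt}.$$
Let $D_N(\lambda,q)$ be the infimum of the cost over policies with query rate at most $q$, and put
$$\underline D=\inf_{N\ge1}D_N(\lambda,q),\qquad \overline D=\limsup_{N\to\infty}D_N(\lambda,q).$$
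Unless stated otherwise, limits are taken as $\lambda\to1$ with $p$ fixed and $q=q(\lambda)$. We write $D\sim f$ if both $\underline D/f$ and $\overline D/f$ tend to $1$.

### 2.3 Notation

Set
$$\epsilon=1-\lambda,\qquad m=\lambda-(1-p)=p-\epsilon,\qquad \sigma^2=\lambda+1-p.$$
For one station, let $Y(t)$ be the number of arrivals minus the number of local tokens up to time $t$. The *shortfall* $Z(t)=mt-Y(t)$ has mean $0$ and variance $\sigma^2t$. Let $R(t)$ count the central tokens sent to the station, and let $U(t)$ count the tokens of either kind wasted there. Then
$$Q(t)=Q(0)+Y(t)-R(t)+U(t).\tag{1}$$
The walk $-Y$ reaches level $j\ge1$ with probability $((1-p)/\lambda)^j$, so
$$\mathbb E\sup_{t\ge0}(-Y(t))=\frac{1-p}{m}.\tag{2}$$
Throughout, $W$ is a standard Brownian motion, and $C$ is a constant that may change from line to line.

## 3 Summary of Main Results

### 3.1 The Blind Server

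**Definition 1 (Barrier Constant).** For $0<\tau<\infty$ and a deterministic Lipschitz function $b:[0,\tau]\to\mathbb R$ with $b(0)>0$, let $X=b+W$ and $T=\tau\wedge\inf\{t:X(t)\le0\}$. Define
$$\kappa=\inf_{\tau,\,b}\ \frac{\mathbb E\int_0^TX(t)\,dt}{(\mathbb ET)^{3/2}}.$$

**Theorem 2 (Square-Root Scaling).** *We have $\sqrt\pi/4\le\kappa\le1$. If $p\in(0,1]$ and $q\to0$, then*
$$(\kappa-o(1))\sqrt{\frac{2-p}{p\epsilon+q}}\ \le\ \underline D\ \le\ \overline D\ \le\ (\kappa+o(1))\sqrt{\frac{2-p}{p\epsilon}}.$$
*In particular, if $q=0$, or more generally $q=o(1-\lambda)$, then*
$$D\sim\kappa\sqrt{\frac{2-p}{p(1-\lambda)}}.$$

*Proof.* See Sections 5.1 and 7.2, and Appendix A.1. ∎

The case $p=1$, $q=0$ is the scheduler of Section 1.1 with no state information. Its optimal cost is asymptotic to $\kappa/\sqrt{1-\lambda}$, whereas uniform random service costs $\lambda/(1-\lambda)$.

**Intuition for the square root.** A station can afford about one wasted token per $1/\epsilon$ time units. The server can spend this allowance on a miss, which reveals that the queue is empty. It then lets a reserve build up and serves the station at about its net input rate $m$. The unseen queue moves by order $\epsilon^{-1/2}$ before the next miss is affordable, so this is the size of the reserve. Each miss is followed by about $(1-p)/p$ wasted local tokens while the queue refills. A miss therefore costs $1/p$ tokens in all, which explains the factor $p$.

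### 3.2 The Trade-off between Queries and Delay

**Definition 3 (Safety Curve).** For $p\in(0,1)$ and $q>\epsilon$, let
$$L=\log\frac q\epsilon,\qquad\theta^*=\log\frac\lambda{1-p},\qquad \Lambda(\theta)=\lambda(e^{-\theta}-1+\theta)+(1-p)(e^\theta-1-\theta),$$
so that $\mathbb Ee^{\theta Z(t)}=e^{t\Lambda(\theta)}$. Define
$$x(t)=\min_{0<\theta\le\theta^*}\frac{L+t\Lambda(\theta)}\theta,\qquad F=q\int_0^{1/q}x(t)\,dt.$$

**Theorem 4 (Optimal Trade-off).** *If $p\in(0,1)$, $q\le1$ and $q/(1-\lambda)\to\infty$, then $D\sim F$.*

*Proof.* See Sections 5.2 and 7.3. ∎

**Corollary 5 (Phases of the Delay Scaling).** *Let $p\in(0,1)$ and $0\le q\le1$.*

1. *$D\sim\log_{1/(1-p)}\frac1{1-\lambda}$ if and only if $q\log\frac1{1-\lambda}\to\infty$.*
2. *If $q/\epsilon\to\infty$ and $q\log(1/\epsilon)\to0$, then $D\sim\frac23\sqrt{2(2-p)\log(q/\epsilon)/q}$.*
3. *If $q=O(\epsilon)$, then $\underline D$ and $\overline D$ are $\Theta(\epsilon^{-1/2})$.*

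*Proof.* See Appendix A.4. ∎

**Intuition for the safety curve.** Suppose that a queue is read every $1/q$ time units. It may run dry between readings with probability only about $\epsilon/q=e^{-L}$. The reserve that achieves this, $t$ time units after a reading, is about $x(t)$. The constraint $\theta\le\theta^*$ appears because a reserve cannot be built faster than at rate $m$.

## 4 Waste and Cycles

### 4.1 Overview of Technical Approach

The lower bounds rest on two facts. Tokens are wasted at rate at most $\epsilon$ per station (Lemma 6). Until the next waste or query at a station, the service it receives does not react to its input (Lemma 7). Section 5 combines these with a Brownian approximation for Theorem 2, and with a change of measure for Theorem 4. For the upper bounds, Proposition 11 reduces the problem to a single station, where we make an estimate of the queue follow a target curve.

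In Sections 4 and 5, fix $N$ and a policy with finite cost and query rate at most $q$. Tag a station uniformly at random, independently of everything else. The symbols $Q,Y,R,U$ refer to this station, so the cost is $\limsup_t t^{-1}\mathbb E\int_0^tQ$. All error terms are uniform in $N$ and in the policy.

### 4.2 The Waste Budget

**Lemma 6.** $\limsup_{t\to\infty}\mathbb EU(t)/t\le\epsilon$.

*Proof.* Since $\mathbb ER(t)\le pt$, Eq. (1) gives $\mathbb EU(t)\le\epsilon t+\mathbb EQ(t)$. For $s\le t$ we have $\mathbb EQ(s)\ge\mathbb EQ(t)-(t-s)$, so $\int_0^t\mathbb EQ\ge(\mathbb EQ(t))^2/2$. Finite cost therefore forces $\mathbb EQ(t)=O(\sqrt t)$. ∎

### 4.3 Service within a Cycle

Let $\mathcal F_t$ be generated by the tagged station's arrivals and local tokens up to time $t$, together with the tag, the seed, and the entire paths of all other Poisson processes. The system is adapted to $(\mathcal F_t)$. The increments of $Y$ after a finite stopping time $S$ are independent of $\mathcal F_S$.

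A *cycle with time limit* $a$ starts at a finite stopping time $S$, after all actions taken at that instant. It ends at the next waste or query at the tagged station, or at $S+a$ if that comes first. Within a cycle, $Z$ denotes the shortfall measured from $S$.

**Lemma 7.** *There are an $\mathcal F_S$-measurable $\tau\in(0,a]$ and an $\mathcal F_S$-measurable right-continuous counting function $c$ on $[0,\tau)$ with the following properties. Put $b(t)=Q(S)+mt-c(t)$. The cycle has length*
$$T=\tau\wedge\inf\{t<\tau:b(t)-Z(t)<0\}.$$
*For $t<T$, the station receives $c(t)$ central tokens in $(S,S+t]$, and $Q(S+t)=b(t)-Z(t)$. If $T<\tau$, a token is wasted at $S+T$.*

*Proof.* Run the policy forward from $S$ with the true seed, central token times and inputs of the other stations. Answer "hit" to every token sent to the tagged station. Stop at the first query of that station or after time $a$. Let $\tau$ be the duration of this run, and let $c$ count its tokens sent to the tagged station. Both are $\mathcal F_S$-measurable.

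The true system gives the same answers until the first waste or query, so the policy takes the same actions. The assertions now follow from (1). ∎

Extend $b$ to $\tau$ by its left limit. Its jumps are downward, so it is bounded and lower semicontinuous.

## 5 Lower Bounds

### 5.1 The Lower Bound in Theorem 2

For a time scale $n=n(\lambda)\to\infty$, let $W^\lambda(t)=-Z(nt)/(\sigma\sqrt n)$. By the functional central limit theorem, $W^\lambda\Rightarrow W$. Put $g=3\kappa/2$. The following lemma is proved in Appendix A.2.

**Lemma 8.** *Fix $A<\infty$. Uniformly over $\tau\le A$ and bounded lower semicontinuous $b:[0,\tau]\to\mathbb R$,*
$$\mathbb E\int_0^T\big(g-b(t)-W^\lambda(t)\big)\,dt\le\frac\kappa2+o(1),\qquad T=\tau\wedge\inf\{t:b(t)+W^\lambda(t)<0\}.$$

Take $n=1/(p\epsilon+q)$ and fix $\eta>0$. Divide time into successive cycles with time limit $An$. After each cycle with $T<\tau$, insert a pause of fixed length $\ell$.

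The queue is empty when a pause begins. By (1), the conditional expected waste during the pause is at least $w_\ell=\mathbb E\sup_{t\le\ell}(-Y(t))$. One more token was wasted at the end of the preceding cycle. Lemma 6 therefore bounds the rate of pauses by $\epsilon/(1+w_\ell)$.

Every other cycle ends with a query or reaches the time limit. Hence the number $\nu(t)$ of cycles starting in $[0,t]$ satisfies
$$\limsup_{t\to\infty}\frac{\mathbb E\nu(t)}t\le\frac\epsilon{1+w_\ell}+q+\frac1{An}\le\frac{1+\eta}n.\tag{3}$$
The last inequality holds for large fixed $A,\ell$ and $\lambda$ near $1$. Indeed, by (2), $1+w_\ell\to1/p$ as $\lambda\to1$ and then $\ell\to\infty$.

By Lemma 7, we may apply Lemma 8 to each rescaled cycle, conditionally on $\mathcal F_S$. The cycles starting in $[0,t]$ have total length at least $t-\ell U(t)$ and end by $t+An$. Summing over them gives
$$g\sigma\sqrt n\,\big(t-\ell\,\mathbb EU(t)\big)-\mathbb E\int_0^{t+An}Q\ \le\ \Big(\frac\kappa2+o(1)\Big)\sigma n^{3/2}\,\mathbb E\nu(t).$$
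By (3) and Lemma 6, the cost is at least $\sigma\sqrt n\,\big(g-(1+\eta)\kappa/2-o(1)\big)$. Let $\eta\to0$, and note that $\sigma^2\to2-p$. ∎

### 5.2 The Lower Bound in Theorem 4

We first record the shape of $x$. Direct computation gives $1-p\le\Lambda''\le2$ on $[0,\theta^*]$, together with $\Lambda(\theta^*)=m\theta^*$ and $\Lambda'(\theta^*)=2m$. Put
$$J(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta u\Lambda''(u)\,du,\qquad K=\frac L{\theta^*},\qquad t^*=\frac Km.$$
The function minimized in Definition 3 has derivative $(tJ(\theta)-L)/\theta^2$. Its minimizer is thus $\theta^*$ for $t\le t^*$, and the root of $tJ(\theta)=L$ for $t\ge t^*$.

As a minimum of affine functions, $x$ is concave and nondecreasing, with slope at most $m$. Moreover,
$$x(t)=K+mt\quad(t\le t^*),\qquad x(t)\ge\sqrt{2(1-p)Lt},\qquad x(ct)\le c\,x(t)\quad(c\ge1).\tag{4}$$
Concavity gives $F\ge x(1/q)/2$. Since $L\to\infty$, it follows that $q^{-1/2}=o(F)$.

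The next lemma is a version of Cramér's lower bound, proved in Appendix A.3.

**Lemma 9.** *Under the assumptions of Theorem 4, for every $\eta\in(0,1)$ there is $\eta'>0$ such that, for $\lambda$ near $1$ and all $s\ge t^*$,*
$$\mathbb P\big(Z(s)>(1-\eta/2)x(s)\big)\ge e^{-(1-\eta')L}.$$

Fix $\eta\in(0,1)$ and $A\ge1$. Divide time into cycles with time limit $A/q$, without pauses. By Lemma 6,
$$\limsup_{t\to\infty}\mathbb E\nu(t)/t\le q':=q+\epsilon+q/A.$$
Call a cycle *reckless* if $b(t_0)<(1-\eta)x(t_0)$ for some $t_0<\tau$. This event belongs to $\mathcal F_S$.

**Claim 1: reckless cycles occupy a fraction $o(1)$ of the time.** In a reckless cycle, choose such a $t_0$ measurably and let $s=\max(t_0,t^*)$. By (4), $x(s)=x(t_0)+m(s-t_0)\le2x(t_0)$. Hence
$$b(t_0)+m(s-t_0)<(1-\eta/2)x(s).$$
If nothing is wasted in $(S,S+s]$, then the cycle outlasts $t_0$, and
$$0\le Q(S+s)\le b(t_0)+m(s-t_0)-Z(s).$$
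By Lemma 9, a waste therefore occurs in $(S,S+s]$ with conditional probability at least $e^{-(1-\eta')L}$.

Cut time into blocks of length $B=\max(A/q,t^*)$. Call a block bad if a reckless cycle starts in it. Applying the last estimate to the first such cycle gives
$$\mathbb P(\text{the block is bad})\le e^{(1-\eta')L}\,\mathbb E[\text{waste in this block and the next}].$$
The reckless cycles starting in a block cover at most $2B$ time units. By Lemma 6 and $q\le1$, their long-run expected share of time is at most
$$4B\epsilon\,e^{(1-\eta')L}=4Bq\,e^{-\eta'L}\le4\max(A,t^*)\,e^{-\eta'L}.$$
This tends to zero because $t^*=O(L)$.

**Claim 2: if $\alpha(u)$ is the age of the cycle in progress at time $u$, then**
$$\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^tx(\alpha(u))\,du\ge\frac q{q'}F.$$
The function $G(s)=\int_0^sx$ is convex. With $s_0=1/q'$,
$$G(s)\ge x(s_0)s-\big[x(s_0)s_0-G(s_0)\big],$$
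and the bracket is nonnegative. Sum this over the $\nu(t)$ pieces into which the cycles cut $[0,t]$, and take expectations. The limit inferior is at least $q'G(1/q')=\int_0^1x(u/q')\,du$. By (4), this is at least $(q/q')F$.

To conclude, in a cycle that is not reckless we have $Q\ge(1-\eta)x(\alpha)-|Z(\alpha)|$. The expected integral of $|Z|$ over a cycle is at most $2(A/q)^{3/2}$. In a reckless cycle we use $Q\ge0$ and $x(\alpha)\le x(A/q)\le2AF$. The two claims show that the cost is at least
$$(1-\eta)\frac q{q'}F-2q'(A/q)^{3/2}-o(F)=\Big(\frac{1-\eta}{1+1/A}-o(1)\Big)F.$$
Let $\eta\to0$ and $A\to\infty$. ∎

## 6 From One Station to Many

In this section $\lambda$ is fixed. An *ideal station* is a single station at which a *request* produces a central token instantly.

**Definition 10 (Rule).** A rule of integer period $P$ controls an ideal station that is empty at time $0$. At each time $1,\dots,P$ it makes finitely many requests and at most one query, based on earlier answers. At time $P$ it finishes by requesting until it gets a miss. Its *waste rate*, *query rate* and *cost* are the expectations of $U(P)$, of the number of queries, and of $\int_0^PQ$, each divided by $P$.

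**Proposition 11.** *Suppose that a rule has waste rate less than $\epsilon$, and that its query rate is zero or less than $q$. Then $\overline D$ is at most the cost $d$ of the rule.*

*Proof.* By (1), the rule makes on average $r=m+\mathbb EU(P)/P$ requests per unit time, and $m<r<p$. So the central capacity suffices on average. We must keep the stations from making their requests together, and recover when capacity does run short.

**Step 1: starting from an unknown queue length $y$.** At each time $1,2,\dots$, make one request with probability $r$. After each miss, *switch* with probability $\gamma$ to running the rule repeatedly. Cut the first run short at a time uniform on $\{1,\dots,P\}$, by requesting until a miss.

Consider the number of requests at time $j$. Its conditional mean is $r$ if the switch has not occurred before $j$. It is also $r$ if the switch occurred before $j-P$, because the position within the current run is then uniform. The switch occurs at any given time with probability at most $\gamma$. So we can fix $\gamma>0$ and $r'<p$ such that
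$$\mathbb E_y[\text{number of requests at time }j]\le r'\qquad\text{for all }y,j.\tag{5}$$

**Step 2: a drift inequality.** Let $V(y)=y^2/(r-m)$. Before the switch, the change in $Q$ over one time unit has mean $m-r$ apart from waste. Waste requires the starting length to be below the number of tokens in that unit. Therefore
$$\mathbb E\Big[\int_j^{j+1}Q+V(Q(j+1))-V(Q(j))\ \Big|\ Q(j)=z\Big]\le C-z.$$
From any state $z\le C$, the switch occurs within $C+1$ steps with probability bounded below. The expected number of visits to such states before the switch is thus bounded uniformly in $y$.

After the switch, complete runs have cost $d$ per unit time, and $Q$ is at most the number of arrivals in the current run. Keeping the term $-y$ from the first step, we obtain
$$\mathbb E_y\Big[\int_0^HQ+V(Q(H))\Big]\le V(y)-y+Hd+C_1\tag{6}$$
for all $y$ and all integers $H\ge1$, with $C_1$ independent of both.

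**Step 3: the policy.** Fix integers $H$, $M$ and $1/h$. Split the stations into $1/h$ groups of size at most $\lceil hN\rceil$. Give each group its own slot of length $h$ in every time unit. Groups do not interact, so consider one, and shift time so that its slots are $(j-h,j]$.

Every $H$ time units, begin a new *epoch* by restarting the procedure of Step 1 at each station with fresh randomness. In slot $(j-h,j]$, visit the group's stations in order and carry out their actions for time $j$. Spend one central token per request, and discard unused tokens.

Abandon a station for the rest of the epoch if it needs more than $M$ requests in a slot, or gives an answer that is impossible at an ideal station. Abandon the whole group for the rest of the epoch if a slot's tokens run out.

**Step 4: comparison with ideal stations.** Condition on the state at the start of an epoch. Couple each station to an ideal one with the same initial length, inputs and randomness. The ideal stations are independent.

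Call a station *touched* if it has an arrival or local token during one of its $H$ slots. This has probability at most $2hH$. Until it is abandoned, an untouched station gives the same answers as its ideal copy.

Up to and including the first slot in which tokens run out, the demand in slot $j$ is at most
$$\sum_{\text{stations}}\Big(\min\{M,\text{ ideal requests at time }j\}+M\,\mathbf 1\{\text{touched}\}\Big).$$
The summands are independent and bounded. By (5), their means are at most $r'+2hHM$, which is less than $p$ for small $h$. The supply is Poisson with mean $Nph$. By Chebyshev's inequality, the probability that tokens run out during the epoch tends to zero as $N\to\infty$, uniformly in the initial state.

By (5) and Markov's inequality, a given ideal station exceeds $M$ requests at some time with probability at most $H/M$. So a given station agrees with its copy outside the interiors of the slots, except on an event of probability at most
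$$\beta=H/M+2hH+o_N(1).$$

Let $\zeta$ be $H$ plus the number of the station's arrivals and local tokens in the epoch. Both versions of the queue stay within $\zeta$ of the initial length $y$. Indeed, at most $H$ requests precede the switch, and a switch is possible only if $y\le\zeta$. By the Cauchy–Schwarz inequality, the left side of (6) changes by at most $C_H(\sqrt\beta+h)(1+y)$ on passing to the real station. Here $C_H$ does not depend on $M$, $h$ or $N$.

Choose $M$ large, then $h$ small, then $N$ large, so that this error is at most $1+y$. In every epoch the real station then satisfies
$$\mathbb E\Big[\int_0^HQ+V(Q(H))\ \Big|\ \text{initial state}\Big]\le V(y)+Hd+C_1+1.$$
Summing over epochs bounds the cost by $d+(C_1+1)/H$.

If the rule makes no queries, neither does the policy. Otherwise the policy's query rate exceeds the rule's by at most $C/H+\beta$, so it is below $q$ for large $H$ and small $\beta$. Letting $H\to\infty$ completes the proof. ∎

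## 7 Upper Bounds

### 7.1 Tracking a Target

Both of our rules consist of *tracking cycles* at an ideal station. Such a cycle starts at an integer time with a known queue length $y$. It has an integer horizon $\tau$ and a target function $f$. At age $t$, the server's estimate of the queue is
$$\hat Q(t)=y+mt-(\text{requests so far in the cycle}).$$
At each integer age $t<\tau$, the server makes requests for as long as $\hat Q-1\ge f(t)$. The cycle ends at the first miss, or otherwise at age $\tau$. Unlike the cycles of Section 4, it does not end at a wasted local token, which the server cannot see.

During the cycle,
$$Q(t)=\hat Q(t)-Z(t)+(\text{waste so far in the cycle}),\qquad \hat Q(t)\le f(\lfloor t\rfloor)+2.\tag{7}$$

**Lemma 12.** *The following bounds hold conditionally on the past at any stopping time.*

1. *The expected number of local tokens wasted before the next request is at most $(1-p)/m$.*
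2. *Consider the remaining ages of the current cycle that are followed within $\ell$ time units by a scheduled request or by the horizon. The expected number of local tokens wasted at these ages is at most $e^{2\ell}$.*

*Proof.* Part 1 follows from (1) and (2). For part 2, the queue is empty after each such waste. With probability at least $e^{-2\ell}$, no arrival or local token occurs in the next $\ell$ time units. In that case the cycle ends with no further local waste. ∎

### 7.2 The Upper Bound in Theorem 2

If the server tracked a near-optimal barrier directly, local tokens could be wasted before it noticed that the queue had run dry. We therefore keep the estimate slightly above the barrier, and bring it down only in a few short bursts.

Fix a barrier $b$ on $[0,\tau_0]$, with $X$ and $T$ as in Definition 1, and let $I=\mathbb E\int_0^TX$. Fix $\eta>0$ and an integer $k$, and put
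$$n=\frac{(1+\eta)^2}{p\epsilon\,\mathbb ET},\qquad t_i=\frac{i\tau_0}k,\qquad\tau=\lfloor n\tau_0\rfloor.$$
The target is $f(t)=\sigma\sqrt n\,(b(t/n)+\eta)$, except at the *probe* ages $\lfloor nt_i\rfloor$, $1\le i<k$, where it is $\sigma\sqrt n\,b(t_i)$. If the cycle reaches age $\tau$, the server requests until it gets a miss. Every cycle thus starts empty, ends with exactly one miss, and uses no queries.

The schedule is deterministic. Apart from the probes, $f$ changes by $O(n^{-1/2})$ per step, while $m\to p$. So for $\lambda$ near $1$ the schedule has the following form.

- There is a *rest* without requests, of length $O(\sqrt n)$, at the start and after each probe.
- Probe $i$ lowers $\hat Q$ to $\sigma\sqrt n\,b(t_i)+O(1)$, and $\hat Q$ increases during the ensuing rest.
- At all other ages, $\hat Q(t)=\sigma\sqrt n\,(b(t/n)+\eta)+O(1)$, and requests are at most $3/p$ time units apart.

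Let $T_k$ be the first $t_i$ with $X(t_i)<0$, or $\tau_0$ if there is none. Then $T_k\ge T$. Also $T_k\to T$ almost surely as $k\to\infty$, since Brownian motion crosses a Lipschitz curve immediately after touching it. Let $E_k$ be the event that $X$ oscillates by less than $\eta$ on every $[t_i,t_{i+1}]$. Gaussian tail bounds give $\mathbb P(E_k^c)\le Cke^{-ck}$ for some $c>0$.

Couple the processes so that $W^\lambda\to W$ uniformly on $[0,\tau_0]$ in probability. Almost surely no $X(t_i)$ is zero. On $E_k$ we have $X+\eta>0$ on $[0,T_k]$, and $X(t_i)>0$ for $t_i<T_k$. The waste in the initial rest has mean at most $(1-p)/m$.

By (7), the following therefore holds on $E_k$, up to an event of vanishing probability. No local token is wasted after the initial rest, and the cycle ends at age $\lfloor nT_k\rfloor$.

If a local token is wasted after the initial rest, Lemma 12 bounds the expected waste from then on by $Ck$. Hence
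$$\limsup_{\lambda\to1}\mathbb E[\text{waste per cycle}]\le1+\frac{1-p}p+Ck\,\mathbb P(E_k^c),$$
$$\liminf_{\lambda\to1}n^{-1}\,\mathbb E[\text{cycle length}]\ge\mathbb E[T;E_k].$$
By (7), $Q/(\sigma\sqrt n)$ is at most $C+\sup|W^\lambda|$ plus a term of vanishing mean. The supremum is bounded in $L^2$ by Doob's inequality. So
$$\limsup_{\lambda\to1}\frac{\mathbb E\int_{\text{cycle}}Q}{\sigma n^{3/2}}\le\mathbb E\int_0^{T_k}(X+\eta)^+\,dt+C\,\mathbb P(E_k^c)^{1/2}.$$

Now take $k$ large and then $\lambda$ near $1$. A cycle has expected waste below $(1+\eta)/p$ and expected length above $n\,\mathbb ET/(1+\eta)$. By the choice of $n$, the ratio of these expectations is less than $\epsilon$. The expected integral of $Q$ over a cycle is at most $\sigma n^{3/2}\big(I+\eta(\tau_0+1)\big)$.

Repeat the cycle until a large time $P$, and then request until a miss. By the renewal–reward theorem, this rule has waste rate below $\epsilon$ for large $P$. Proposition 11, with $P\to\infty$, yields
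$$\overline D\le(1+\eta)^2\,\frac\sigma{\sqrt{p\epsilon}}\cdot\frac{I+\eta(\tau_0+1)}{(\mathbb ET)^{3/2}}.$$
Let $\lambda\to1$, then $\eta\to0$, and take the infimum over barriers. ∎

### 7.3 The Upper Bound in Theorem 4

Fix $\eta\in(0,1)$ and an integer $k$. Let $\tau=\lfloor1/q\rfloor+1$. For $1\le i\le k$, let $\theta_i$ attain the minimum that defines $x(i\tau/k)$, and set $\phi_i=(1-\eta)\theta_i$. Use the target
$$f(t)=\min_{1\le i\le k}\frac{(1+\eta)L+t\Lambda(\phi_i)}{\phi_i},\qquad t\ge0.$$
The function $\Lambda(\theta)/\theta$ has derivative $J(\theta)/\theta^2\ge(1-p)/2$ and equals $m$ at $\theta^*$. So $f$ has slopes in $[0,m-\delta]$, for some $\delta>0$ that does not depend on $\lambda$ near $1$. Also,
$$f(t)\le\frac{1+\eta}{1-\eta}\,x(t+\tau/k)\qquad(0\le t\le\tau).\tag{8}$$
The maximal inequality for the martingales $e^{\phi_iZ(t)-t\Lambda(\phi_i)}$ gives
$$\mathbb P\big(Z(t)>f(t)\text{ for some }t\ge0\big)\le ke^{-(1+\eta)L}.\tag{9}$$

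The rule runs tracking cycles until time $P$, and then requests until a miss. After a miss, the next cycle starts with $y=0$. After a cycle reaches age $\tau$, a query supplies the next $y$. The query rate is at most $1/\tau<q$, and the number of cycles is at most $1+P/\tau+U(P)$.

**Waste.** Apart from the final miss, charge each wasted token to the cycle that made the most recent request. The waste before the first request has bounded mean.

Suppose that a token charged to a cycle is wasted $u$ time units after that cycle began. The cycle may have ended by then. Let $t\le u$ be the age of its latest request. Since that request left $\hat Q(t)\ge f(t)$, Eq. (1) gives
$$0=Q(u)>\hat Q(t)+m(u-t)-Z(u)\ge f(u)-Z(u).$$
By (9), a cycle is charged at all with conditional probability at most $ke^{-(1+\eta)L}$.

After a cycle's first request, further requests are at most $\lceil1/\delta\rceil$ apart until the cycle ends. Apply Lemma 12 at the first charged waste and at the end of the cycle. The expected total charge is then at most $\rho=Ce^{-(1+\eta)L}$, where $C$ depends only on $p,\eta,k$. Thus
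$$\mathbb EU(P)\le C+\rho\big(1+P/\tau+\mathbb EU(P)\big).$$
The left side is finite, since $U(P)$ is at most $P+1$ plus the number of local tokens. The waste rate is therefore at most
$$2\rho q+O(1/P)=2C\epsilon e^{-\eta L}+O(1/P).$$
This is less than $\epsilon$ for $\lambda$ near $1$ and $P$ large.

**Cost.** By (7), the cost of the rule is at most
$$\Big(\frac1\tau+\epsilon+\frac1P\Big)\Big(\int_0^\tau f+2\tau+2\tau^{3/2}\Big)+\tau\epsilon.$$
Here $\tau\epsilon\to0$ and $\sqrt\tau=o(F)$. Since $x$ has slope at most $1$ and $\tau\le1/q+1\le2/q$, Eq. (4) gives
$$\frac1\tau\int_0^\tau x(t+\tau/k)\,dt\le F+1+\frac{x(2\tau)}k\le\Big(1+\frac8k\Big)F+1.$$
By (8) and Proposition 11,
$$\overline D\le\Big(\frac{1+\eta}{1-\eta}\Big(1+\frac8k\Big)+o(1)\Big)F.$$
Let $\eta\to0$ and $k\to\infty$. ∎

## 8 Conclusions and Future Work

The gain from partial centralization comes in two stages. A server that can work anywhere, and remembers the outcomes of its attempts, reduces the mean queue length from order $1/\epsilon$ to order $\epsilon^{-1/2}$. Reading the queues supplies the rest. For $0<p<1$, one reading per $o(\log(1/\epsilon))$ arrivals at a station matches LQF to first order. None of our policies compares the lengths of two queues.

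Several questions remain. We have characterized and bounded $\kappa$, but have not evaluated it. In the window $q=\Theta(\epsilon)$, our bounds differ by the factor $\sqrt{1+q/(p\epsilon)}$. Proposition 11 does not say how large $N$ must be in terms of $\epsilon$. Finally, our policies rely on knowing $\lambda$, and it would be useful to know what a blind server can achieve when the arrival rate drifts.

## Appendix A: Additional Proofs

### A.1 Bounds on $\kappa$

Take $b(t)=1-t$ and let $\tau\to\infty$. Optional stopping for $X$ gives $\mathbb ET\to1$. Itô's formula for $X^2$ then gives $\mathbb E\int_0^TX\to1$. So $\kappa\le1$.

For the lower bound, fix a barrier and put $\pi(t)=\mathbb P(T>t)$ and $s=\mathbb ET/2$. Since $b$ is deterministic, the Markov property bounds the sub-density of $X(t)$ on $\{T>t\}$ by
$$v(t)=\begin{cases}1/\sqrt{2\pi t},&t\le s,\\ \mathbb P(T>t-s)/\sqrt{2\pi s},&t>s.\end{cases}$$
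A sub-density on $(0,\infty)$ with mass $\pi(t)$ and bound $v(t)$ has first moment at least $\pi(t)^2/(2v(t))$. By the Cauchy–Schwarz inequality,
$$(\mathbb ET)^2\le\Big(\mathbb E\int_0^TX\Big)\int_0^\infty2v(t)\,dt=\Big(\mathbb E\int_0^TX\Big)\frac{4\sqrt{\mathbb ET}}{\sqrt\pi}.$$
Hence $\kappa\ge\sqrt\pi/4$. ∎

### A.2 Proof of Lemma 8

**Brownian case.** We first show that
$$\mathbb E\int_0^T(g-b-W)\,dt\le\frac\kappa2,\qquad T=\tau\wedge\inf\{t:b(t)+W(t)\le0\}.\tag{10}$$
This is trivial if $b(0)\le0$. For Lipschitz $b$ with $b(0)>0$, Definition 1 bounds the left side by $\sup_{u\ge0}(gu-\kappa u^{3/2})=\kappa/2$.

A bounded lower semicontinuous $b$ is an increasing limit of Lipschitz functions $b_j$. Their stopping times increase to $T$: if $t<T$, the increasing open sets $\{b_j+W>0\}$ cover $[0,t]$, so one of them contains it. Dominated convergence gives (10).

**Truncation.** Let $W^*=\sup_{t\le A}|W^\lambda(t)|$, so that $\mathbb E(W^*)^2\le4A$. On $\{W^*<M\}$, replacing $b$ by $b\wedge M$ leaves $T$ unchanged and does not decrease the integral in the lemma. On the complement, it decreases the integral by at most $A(g+M+W^*)$. The expected loss is $O(1/M)$, so we may assume $b\le M$ for a fixed $M$.

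**Comparison.** Fix $\delta>0$. The interval $[0,\delta]$ contributes at most $g\delta$, so assume $\tau>\delta$. Put $\xi=W^\lambda(\delta)$. Construct a Brownian motion $W'$, independent of the path of $W^\lambda$ on $[0,\delta]$, such that
$$\Delta=\sup_{t\le A}|W^\lambda(\delta+t)-\xi-W'(t)|\to0$$
in probability. Since $\Delta$ is bounded in $L^2$, also $\mathbb E\Delta\to0$.

For $t\ge\delta$ let $X'(t)=b(t)+\xi+W'(t-\delta)$, and let $T'=\tau\wedge\inf\{t\ge\delta:X'(t)\le0\}$. Conditioning on the path up to $\delta$ and applying (10) gives
$$\mathbb E\Big[\mathbf 1\{T>\delta\}\int_\delta^{T'}(g-X')\,dt\Big]\le\frac\kappa2.$$

Fix $t\in(\delta,\tau)$. On $\{T>\delta\}$, the events $\{T>t\}$ and $\{T'>t\}$ can differ only if
$$\Big|\xi+\inf_{\delta\le s\le t}\big(b(s)+W'(s-\delta)\big)\Big|\le\Delta.$$
The infimum is independent of $\xi$, and $\xi$ converges to a nondegenerate Gaussian law. So this event has probability $o(1)$, uniformly in $b$ and $t$.

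When both processes survive to time $t$, the integrands differ by at most $\Delta$. Before its own stopping time, each integrand is bounded in absolute value by $g+M+W^*+\sup_{[0,A]}|W'|$, which is bounded in $L^2$. By the Cauchy–Schwarz inequality, the expectation in the lemma is at most $g\delta+\kappa/2+o(1)$. Let $\delta\to0$. ∎

### A.3 Proof of Lemma 9

For $s\ge t^*$, the minimizer $\theta_s$ satisfies $sJ(\theta_s)=L$ and $x(s)=s\Lambda'(\theta_s)$. The bounds on $\Lambda''$ give
$$\Lambda'(\theta_s)\ge(1-p)\theta_s,\qquad (1-p)\theta_s^2/2\le J(\theta_s)\le\theta_s^2.$$
Put $a=\eta(1-p)/8$ and $\theta=(1-a)\theta_s$. Then
$$s\Lambda'(\theta)\ge(1-\eta/4)x(s),\qquad sJ(\theta)\le\big(1-a(1-p)/2\big)L,\qquad\theta\sqrt s=O(\sqrt L).$$

Under the measure with density $e^{\theta Z(s)-s\Lambda(\theta)}$, the variable $Z(s)$ has mean $s\Lambda'(\theta)$ and variance at most $2s$. It lies within $2\sqrt s$ of that mean with probability at least $1/2$. By (4), $2\sqrt s<\eta x(s)/4$ for large $L$. Changing back to the original measure,
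$$\mathbb P\big(Z(s)>(1-\eta/2)x(s)\big)\ge\tfrac12\exp\big(-sJ(\theta)-2\theta\sqrt s\big).$$
The lemma follows with $\eta'=a(1-p)/4$. ∎

### A.4 Proof of Corollary 5

**Part 1.** If $q\log(1/\epsilon)\to\infty$, then $L\sim\log(1/\epsilon)$ and $K\le F\le K+m/(2q)$. Hence $F\sim K\sim\log_{1/(1-p)}(1/\epsilon)$.

Otherwise, along some sequence $\lambda\to1$ we have $q\le q_1=c/\log(1/\epsilon)$ for a constant $c$. For the budget $q_1$ we again have $K\sim\log_{1/(1-p)}(1/\epsilon)$. By (4),
$$F\ge K+\frac m2\min(t^*,1/q_1)\ge(1+c')K$$
for some $c'>0$. Since $\underline D$ is nonincreasing in $q$, Theorem 4 rules out the stated asymptotic.

**Part 2.** Here $qL\to0$. When $t/L\to\infty$, the minimizer in Definition 3 tends to zero. Since $\Lambda(\theta)\sim\sigma^2\theta^2/2$ near zero, $x(t)\sim\sigma\sqrt{2Lt}$. Integrating, and using the monotonicity of $x$ to discard a small initial interval, gives $F\sim\frac23\sigma\sqrt{2L/q}$.

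**Part 3.** This is contained in Theorem 2. ∎
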